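# A tight LP bound for a drayage problem with truck-dependent costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a drayage problem in which one-container trucks serve importers and exporters from a port. Its continuous relaxation is known to be exact when all trucks have the same costs. We allow any number of truck types, assuming that their nonnegative route-cost vectors lie on a segment whose ends $f',f''$ satisfy $f''\le\rho_1f'$ and $f'\le\rho_2f''$. This covers trucks that differ only in their cost per kilometre, and also two truck types with arbitrary positive costs. We prove that the integer optimum is at most $(1+\sqrt{\rho_1\rho_2})/2$ times the value of the relaxation, and that this factor is best possible for all $\rho_1,\rho_2\ge1$. Equal costs give the factor 1. A solution within this factor is found in polynomial time through a sequence of circulation problems. The bound extends to arbitrary nonnegative fixed charges if the relaxation fixes the number of trucks used. It fails without the segment assumption.

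*Keywords:* Logistics, Drayage, Heterogeneous Fleet, Integrality Gap, Total Unimodularity

## 1. Introduction

The integrality of a linear programming relaxation often rests on a hypothesis that real data satisfy only approximately. It is then useful to know how the integrality gap grows as the data move away from that hypothesis.

This paper addresses the question for *drayage*, the road transport of containers between a port and its customers. We consider *stay-with* operations, in which the truck waits while its container is unpacked or packed [1, 2, 3]. Di Francesco, Gentile, Schirra, Stecca and Zuddas [4] proved that one-container trucks with equal costs admit a totally unimodular formulation. They deduced that the truck-indexed relaxations are exact in this case. When costs differ, one can apply their theorem after giving each route its lowest cost over the fleet. This bounds the gap by the largest ratio between the costs of two trucks on the same route.

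With different costs the problem contains the three-dimensional axial assignment problem, which is NP-hard even for product costs [5]. Constant approximation factors are known when its costs come from a metric on all three index sets [6], an assumption not made here. Truck types can also be read as colours in a matching problem with side constraints [7, 8, 9]. The guarantees in those papers concern packing problems, in which customers may remain unserved. Finally, different costs per kilometre lead to an ordered weighted objective, with the smallest weights on the longest routes. The opposite ordering is treated for clustering and load balancing in [10, 11], and rank-dependent welfare is maximized over assignments in [12]. We know of no earlier tight bound on the gap of the drayage relaxation in terms of the spread of the truck costs.

We obtain such a bound for nonnegative *collinear* costs, that is, when the cost vectors of the trucks lie on a segment. The worst-case gap is exactly $(1+\sqrt\rho)/2$, where $\rho\ge1$ measures how far apart the ends of the segment are. It does not depend on the demands or on the numbers of customers, trucks and truck types. If the trucks differ only in their cost per kilometre, $\rho$ is the ratio of the largest rate to the smallest. For rates that differ by 20%, the integer optimum exceeds the relaxation by less than 4.8%, whereas the direct use of [4] gives 20%.

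The proof relies on the theorem of [4] and on two known ideas. The first is to replace an ordered objective by a separable proxy cost [10, 11]. The second is to express a worst-case ratio by an auxiliary linear program [13]. The main new step is a sharp lower bound on that program for any number of rates. The resulting relative gap $(\sqrt\rho-1)/(\sqrt\rho+1)$ has the form of Birkhoff's contraction coefficient [14], and the easiest case of our analysis is essentially the classical estimate behind that coefficient.

In Section 2 we recall the formulations and define collinear costs. In Section 3 we prove the bound, turn it into an algorithm and show that it is tight. In Section 4 we treat fixed charges and costs that are not collinear.

## 2. Formulations for one-container trucks with collinear costs

We use the models of [4]. There are a port $p$, a set $I$ of importers, a set $E$ of exporters and a set $K=\{1,\dots,q\}$ of trucks. Customer $j\in I\cup E$ has a positive integer demand $d_j$. Each truck performs at most one route, of the form

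- $p\to i\to p$, with $i\in I$;
- $p\to i\to l\to p$, with $i\in I$ and $l\in E$;
- $p\to l\to p$, with $l\in E$.

Let $R$ be the set of routes, and let $R(j)$ contain those that visit $j$. Let $f_r^k\ge0$ be the routing and handling cost of route $r$ for truck $k$. The problem is

$$\min\ \sum_{k\in K}\sum_{r\in R}f_r^kx_r^k \tag{1}$$

$$\sum_{k\in K}\sum_{r\in R(j)}x_r^k=d_j\qquad j\in I\cup E \tag{2}$$

$$\sum_{r\in R}x_r^k\le1\qquad k\in K \tag{3}$$

$$x_r^k\in\{0,1\}\qquad r\in R,\ k\in K. \tag{4}$$

We assume that it is feasible. Its optimal value is $z_{IP}$, and that of its continuous relaxation is $z_{LP}$. The arc formulation of [4] reduces to (1)–(4) by eliminating variables, so it has the same two values.

If the costs $f_r$ do not depend on the truck, it suffices to record the number $t_r$ of trucks on each route:

$$\min\ \sum_{r\in R}f_rt_r \tag{5}$$

$$\sum_{r\in R(j)}t_r=d_j\qquad j\in I\cup E \tag{6}$$

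$$\sum_{r\in R}t_r\le q \tag{7}$$

$$t_r\in\mathbb Z_+\qquad r\in R. \tag{8}$$

We call a solution of (6)–(8) a *plan*.

**Definition 1.** Let $\rho_1,\rho_2\ge1$. The costs are *$(\rho_1,\rho_2)$-collinear* if there are vectors $f',f''\in\mathbb R_+^R$ and numbers $\tau_k\in[0,1]$ such that

$$f^k=(1-\tau_k)f'+\tau_kf''\quad(k\in K),\qquad f''\le\rho_1f',\qquad f'\le\rho_2f''.$$

We then write

$$\rho=\rho_1\rho_2,\qquad \gamma=\frac{1+\sqrt\rho}{2}.$$

The definition includes the following cases.

- *Equal costs.* Here $\rho=\gamma=1$.
- *Different rates.* Let $f_r^k=g_r+\alpha_kw_r$, where $w_r\ge0$ is the length of the route, $\alpha_k>0$ is the rate of the truck, and $g_r\ge0$ collects the costs common to all trucks. We may take $\rho_1=\max_k\alpha_k/\min_k\alpha_k$ and $\rho_2=1$.
- *Two truck types.* Any two positive cost vectors can serve as $f'$ and $f''$. Each type may be the cheaper one on some of the routes.

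## 3. A tight bound for one-container trucks with collinear costs

Our aim is to prove $z_{IP}\le\gamma z_{LP}$. We use the following result of Di Francesco et al. [4, Theorems 2 and 3].

**Theorem 1.** *Model (5)–(8) has a totally unimodular constraint matrix and is equivalent to a minimum cost circulation problem of polynomial size.*

Thus every nonnegative real solution of (6)–(7) is a convex combination of plans. If its coordinates sum to an integer $N$, the plans can be chosen to have exactly $N$ routes.

We need four lemmas. The first is an inequality that settles the case of three rates. For $u>1$ put

$$F_u(\theta)=\frac{(\theta u-1)^2}{u^2-1}.$$

**Lemma 1.** *Let $u,v>1$ and $\omega_1,\omega_2\in[0,1]$. There is $\theta\in[0,1]$ such that*

$$\theta^2-\omega_1F_u(\theta)-\omega_2F_v(\theta)-(1-\omega_1)(1-\omega_2)F_{uv}(\theta)\ \ge\ \frac2{1+uv}. \tag{9}$$

*Proof.* Define

$$\theta_0=\frac{u+v}{1+uv},\qquad G(\theta)=\frac{(u^2v^2-1)(\theta-\theta_0)^2}{(u^2-1)(v^2-1)}.$$

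We have $1/(uv)<\theta_0<1$, so $F_{uv}>0$ on $[\theta_0,1]$. Comparing coefficients in $\theta$ gives the identities

$$\theta^2-F_u-F_v=\frac2{1+uv}-G, \tag{10}$$

$$(\theta u-1)(\theta v-1)=(\theta-\theta_0)(\theta uv-1)+(1+\theta)(1-\theta_0). \tag{11}$$

Both terms on the right of (11) are nonnegative on $[\theta_0,1]$. Drop the second, square, and divide by $(u^2-1)(v^2-1)$. This gives

$$F_uF_v\ge G\,F_{uv}\qquad\text{on }[\theta_0,1]. \tag{12}$$

Let $H=F_u-(1-\omega_2)F_{uv}$. By (10), inequality (9) is equivalent to

$$(1-\omega_1)H+(1-\omega_2)F_v\ge G. \tag{13}$$

There are three cases.

- *Case 1:* $H(\theta_0)\ge0$. Then (13) holds at $\theta_0$, because $G(\theta_0)=0$.
- *Case 2:* $H(1)\le0$. At $\theta=1$ the left side of (9) is at least $1-(1-\omega_2)F_{uv}(1)-\omega_2F_v(1)$. Since $F_v(1)=(v-1)/(v+1)\le F_{uv}(1)$, this is at least $1-F_{uv}(1)=2/(1+uv)$.
- *Case 3:* $H(\theta_0)<0<H(1)$. Choose $\theta\in(\theta_0,1)$ with $H(\theta)=0$. There $(1-\omega_2)F_v=F_uF_v/F_{uv}$, so (13) follows from (12). $\square$

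We now introduce the auxiliary program. Take *rates* $1\le a_1\le\dots\le a_T$ and *capacities* $b_1,\dots,b_T\ge0$. Put $B_h=b_1+\dots+b_h$, with $B_0=0$ and $B_T>0$. The *cumulative cost* $\Phi$ is the continuous function on $[0,B_T]$ with $\Phi(0)=0$ and slope $a_k$ on $[B_{k-1},B_k]$. For a finite set $S\subset(0,B_T]$ of *sizes*, let

$$V=\min\Big\{y_0+\sum_{k=1}^T\sum_{n\in S}\frac{a_ky_{kn}}{\Phi(n)}\ :\ y_0+\sum_{k=1}^T\sum_{n\in S}\frac{y_{kn}}n=1,\quad \sum_{n\in S}y_{kn}\le b_k\ \ \forall k,\quad y\ge0\Big\}. \tag{14}$$

A plan with $n$ routes of length $1/\Phi(n)$ costs 1 on the $n$ cheapest trucks. Program (14) seeks the cheapest fractional mixture of such plans. The variable $y_0$ stands for a plan that costs 1 on any trucks.

**Lemma 2.** *If $a_T\le\rho$, then $V\ge2/(1+\sqrt\rho)$.*

*Proof.* Deleting zero capacities and dividing all rates by the smallest one leaves $V$ unchanged. It therefore suffices to prove $V\ge2/(1+\sqrt{a_T})$ when $a_1=1$ and all capacities are positive. Suppose that a rate vector $a^0$ violates this inequality.

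*Step 1: an extremal counterexample.* Fix $b$ and $S$, and let $a$ vary in the compact set $\{1=a_1\le\dots\le a_T\le a_T^0\}$. The feasible polytope of (14) does not depend on $a$, so $V(a)$ is continuous. Moreover $1/a_T\le V(a)\le1$. For sufficiently small $\varepsilon>0$, the function

$$\Psi(a)=(1+\varepsilon)\ln a_T+2\ln\frac{V(a)}{2-V(a)}$$

is negative at $a^0$. Let $a$ minimize $\Psi$. For the rest of the proof write $\rho=a_T$ and $V=V(a)$. From $\Psi(a)<0$ we get

$$V<\frac2{1+\sqrt\rho}. \tag{15}$$

In particular $\rho>1$, since equal rates give $V=1$.

Merge equal rates and add their capacities. This preserves $V$. It also preserves minimality, because the rate vectors of the merged instance correspond to a subset of the original ones. We may thus assume $1=a_1<\dots<a_T$, with $T\ge2$.

Let $y$ be an optimal basic solution of (14), and put $e_{kn}=a_ky_{kn}/\Phi(n)$. For $1\le h<T$ define

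$$A_h=\{(k,n):k\le h,\ n>B_h\},\qquad Q_h=\sum_{(k,n)\in A_h}e_{kn}.$$

*Step 2: $Q_h>V/2$ for every $h$.* Keep $y$ fixed and multiply $a_{h+1},\dots,a_T$ by $1-\eta$. For small $\eta\ge0$ the rates remain in the compact set. The value $\Phi(n)$ decreases by $\eta(\Phi(n)-\Phi(B_h))^+$. Hence the derivative of $e_{kn}$ at $\eta=0$ is

$$e_{kn}\left[\Big(1-\frac{\Phi(B_h)}{\Phi(n)}\Big)^+-\mathbf 1_{k>h}\right],$$

which is nonpositive outside $A_h$. The capacity constraints give $\sum_{A_h}e_{kn}\Phi(n)\le\sum_{k\le h}a_kb_k=\Phi(B_h)$. By the Cauchy–Schwarz inequality,

$$Q_h^2\le\Phi(B_h)\sum_{A_h}\frac{e_{kn}}{\Phi(n)}.$$

The objective value of $y$ therefore has derivative at most $Q_h(1-Q_h)$.

Suppose that $Q_h\le V/2$. Since $V\le1$, this derivative is at most $V(2-V)/4$. The function $2\ln(V/(2-V))$ is increasing, with derivative $4/(V(2-V))$. Replacing $V(a)$ in $\Psi$ by the objective value of $y$ thus gives an upper bound on $\Psi$ that is exact at $\eta=0$ and has derivative at most $-(1+\varepsilon)+1<0$ there. This contradicts the minimality of $a$.

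*Step 3: the support of $y$.* Call a size $n$ *large* if $n>B_{T-1}$, and *small* otherwise. We have $Q_1+Q_{T-1}>V\ge\sum e_{kn}$, so $A_1\cap A_{T-1}$ contains a pair with $e_{kn}>0$. In other words, $y_{1n^*}>0$ for some large $n^*$.

Suppose that $y_{kn}>0$ with $k>1$ and $n<n^*$. Decrease $y_{kn}$ and $y_{1n^*}$ by a small $\delta>0$, and increase $y_{kn^*}$ and $y_{1n}$ by $\delta$. The solution stays feasible, and its value changes by

$$\delta(a_k-1)\Big(\frac1{\Phi(n^*)}-\frac1{\Phi(n)}\Big)<0.$$

This is impossible, so the indices $k>1$ use only large sizes.

The columns of $y_0$ and of the variables $y_{1n}$ are supported on the same two rows. As $y$ is basic, at most two of these variables are positive, and $y_{1n^*}$ is one of them. Thus at most one variable is positive among $y_0$ and the $y_{1n}$ with $n$ small.

*Step 4: the contradiction.* If $\Phi(n)=\sigma n-c$ with $c>0$, the Cauchy–Schwarz inequality gives, for $\alpha>0$ and $\theta\in[0,1]$,

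$$\frac{(\theta\sqrt\sigma-\sqrt\alpha)^2}{c}+\frac{\alpha}{\Phi(n)}\ \ge\ \frac{\theta^2\sigma}{c+\Phi(n)}=\frac{\theta^2}n. \tag{16}$$

Since $\Phi(n)\le\rho n$, we also have

$$\frac{\theta^2}n-\frac\rho{\Phi(n)}\le0. \tag{17}$$

From now on let $c=\sum_kb_k(\rho-a_k)>0$. Then $\Phi(n)=\rho n-c$ for every large $n$. Two cases remain.

*Case 1: $y_{1n}=0$ whenever $B_1<n\le B_{T-1}$.* We have

$$1-V=\sum_{k,n}y_{kn}\Big(\frac1n-\frac{a_k}{\Phi(n)}\Big).$$

Small sizes contribute zero, because a positive variable with $n$ small has $k=1$ and $\Phi(n)=n$. For large sizes, write $a_k$ as a convex combination of $1$ and $\rho$, and apply (16) and (17) with $\theta=1$. We obtain

$$1-V\le\sum_kb_k\,\frac{\rho-a_k}{\rho-1}\cdot\frac{(\sqrt\rho-1)^2}{c}=\frac{\sqrt\rho-1}{\sqrt\rho+1},$$

contrary to (15).

*Case 2: $y_{1m}>0$, where $B_{h-1}<m\le B_h$ and $1<h<T$.* By Step 3, $y_0=0$ and every other positive variable has a large size. Put $\sigma=a_h$. Write each rate as a convex combination

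$$a_k=\xi_k+\xi_k'\sigma+\xi_k''\rho,$$

with $\xi_k''=0$ if $a_k\le\sigma$, and $\xi_k=0$ if $a_k\ge\sigma$. Let $b'=\sum_kb_k\xi_k$ and $b''=\sum_kb_k\xi_k'$. Then

$$\Phi(m)=\sigma m-b'(\sigma-1),\qquad c=b'(\rho-1)+b''(\rho-\sigma).$$

Since $\xi_1=1$, the sums of $\xi_ky_{kn}$ and of $\xi_k'y_{kn}$ over all $k$ and all large $n$ are at most $b'-y_{1m}$ and $b''$, respectively. For every $\theta\in[0,1]$, inequalities (16) and (17) now give

$$\begin{aligned}
\theta^2-V&=\sum_{k,n}y_{kn}\Big(\frac{\theta^2}n-\frac{a_k}{\Phi(n)}\Big)\\
&\le y_{1m}\frac{(\theta\sqrt\sigma-1)^2}{b'(\sigma-1)}+b''\,\frac{(\theta\sqrt\rho-\sqrt\sigma)^2}c+(b'-y_{1m})\frac{(\theta\sqrt\rho-1)^2}c\\
&=\omega_1F_u(\theta)+\omega_2F_v(\theta)+(1-\omega_1)(1-\omega_2)F_{uv}(\theta),
\end{aligned}$$

where

$$u=\sqrt\sigma,\qquad v=\sqrt{\rho/\sigma},\qquad \omega_1=\frac{y_{1m}}{b'},\qquad \omega_2=\frac{b''(\rho-\sigma)}c.$$

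Here $u,v>1$ and $\omega_1,\omega_2\in[0,1]$. Lemma 1 yields $V\ge2/(1+\sqrt\rho)$, again contrary to (15). $\square$

We return to an instance with $(\rho_1,\rho_2)$-collinear costs and $\rho=\rho_1\rho_2$. Number the trucks so that $\tau_1\le\dots\le\tau_q$, and set

$$a_k=1+\tau_k(\rho_1-1),\qquad a_k'=1+(1-\tau_k)(\rho_2-1).$$

Let $R_1=\{r:f_r''\ge f_r'\}$ and $R_2=R\setminus R_1$. Define

$$w_r=\begin{cases}(f_r''-f_r')/(\rho_1-1)&\text{if }f_r''>f_r',\\ (f_r'-f_r'')/(\rho_2-1)&\text{if }f_r'>f_r'',\\ 0&\text{otherwise,}\end{cases}\qquad g_r=\min\{f_r',f_r''\}-w_r.$$

By Definition 1, each denominator is positive whenever it is used, and $g_r,w_r\ge0$. Moreover

$$f_r^k=g_r+a_kw_r\quad(r\in R_1),\qquad f_r^k=g_r+a_k'w_r\quad(r\in R_2). \tag{18}$$

Fix capacities $b\in[0,1]^q$ whose sum is an integer $N\ge1$. The main theorem uses $b_k=1$ and $N=q$; general capacities are needed in Section 4. Let $\Phi$ be the cumulative cost of the rates $a_1,\dots,a_q$ with capacities $b_1,\dots,b_q$. Let $\Phi'$ be that of the rates $a_q',\dots,a_1'$ with capacities $b_q,\dots,b_1$.

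**Lemma 3.** *There are $\lambda\le1$ and $\mu\in\mathbb R_+^q$ such that $\lambda-\sum_kb_k\mu_k\ge1/\gamma$ and*

$$\frac{a_k}{\Phi(n)}+\mu_k\ge\frac\lambda n,\qquad \frac{a_k'}{\Phi'(n)}+\mu_k\ge\frac\lambda n\qquad k\in K,\ n=1,\dots,N. \tag{19}$$

*Proof.* Maximize $\lambda-\sum_kb_k\mu_k$ subject to (19), $\lambda\le1$ and $\mu\ge0$. The dual program minimizes

$$W=y_0+\sum_{k,n}\Big(\frac{a_ky_{kn}}{\Phi(n)}+\frac{a_k'y_{kn}'}{\Phi'(n)}\Big)$$

over nonnegative variables satisfying

$$y_0+\sum_{k,n}\frac{y_{kn}+y_{kn}'}n=1,\qquad \sum_n(y_{kn}+y_{kn}')\le b_k\quad(k\in K).$$

Both programs are feasible. It suffices to show that every feasible dual solution has $W\ge1/\gamma$.

For $M>0$, consider (14) with the rates

$$a_1,\dots,a_q,\ \rho_1a_q',\dots,\rho_1a_1',$$

the capacities $b_1,\dots,b_q,Mb_q,\dots,Mb_1$, and the sizes $n$ and $N+Mn$ for $n=1,\dots,N$. These rates are nondecreasing and lie in $[1,\rho]$. The cumulative cost equals $\Phi(n)$ at $n$, and it is at least $\rho_1M\Phi'(n)$ at $N+Mn$.

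Give the value $y_{kn}$ to rate $a_k$ and size $n$. Give the value $My_{kn}'$ to rate $\rho_1a_k'$ and size $N+Mn$. Finally, increase $y_0$ by

$$\delta_M=\sum_{k,n}y_{kn}'\Big(\frac1n-\frac M{N+Mn}\Big)\ge0.$$

This is a feasible solution of (14) with value at most $W+\delta_M$. Lemma 2 gives $W+\delta_M\ge1/\gamma$, and $\delta_M\to0$ as $M\to\infty$. $\square$

The multipliers $\mu_k$ define costs that do not depend on the truck. For $z\ge0$ let

$$f_r(z)=\min_{k\in K}\,(f_r^k+z\mu_k).$$

Suppose that $x$ is feasible for the relaxation of (1)–(4) and satisfies $\sum_rx_r^k\le b_k$ for all $k$. With $\bar t_r=\sum_kx_r^k$, we have

$$\sum_{k,r}f_r^kx_r^k\ \ge\ \sum_rf_r(z)\bar t_r-z\sum_kb_k\mu_k. \tag{20}$$

Now let $t$ be a plan with at most $N$ routes. List the values $w_r$ of its routes in $R_1$, with multiplicity, as $u_1\ge\dots\ge u_{n_1}$. List those of its routes in $R_2$ as $v_1\ge\dots\ge v_{n_2}$. Put $g=\sum_rg_rt_r$ and

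$$C(t)=g+\sum_{j=1}^{n_1}\big(\Phi(j)-\Phi(j-1)\big)u_j+\sum_{j=1}^{n_2}\big(\Phi'(j)-\Phi'(j-1)\big)v_j. \tag{21}$$

**Lemma 4.** *If $C(t)\ge z\ge0$, then $\sum_rf_r(z)t_r\ge\lambda z$.*

*Proof.* The case $z=0$ is immediate, so let $z>0$. By (18), $\sum_rf_r(z)t_r$ equals

$$J(g,u,v)=g+\sum_{j=1}^{n_1}\min_k(a_ku_j+z\mu_k)+\sum_{j=1}^{n_2}\min_k(a_k'v_j+z\mu_k).$$

On the nonnegative orthant $J$ is concave and nondecreasing, and its summands are nonnegative. Let $\mathbf 1_n$ have ones in its first $n$ coordinates and zeros elsewhere. By $\lambda\le1$ and (19), $J$ is at least $\lambda z$ at each of the points

$$(z,0,0),\qquad \Big(0,\frac{z\mathbf 1_n}{\Phi(n)},0\Big)\ \ (1\le n\le n_1),\qquad \Big(0,0,\frac{z\mathbf 1_n}{\Phi'(n)}\Big)\ \ (1\le n\le n_2).$$

Set $u_{n_1+1}=v_{n_2+1}=0$, and give these points the respective weights

$$\frac g{C(t)},\qquad \frac{(u_n-u_{n+1})\Phi(n)}{C(t)},\qquad \frac{(v_n-v_{n+1})\Phi'(n)}{C(t)}.$$

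The weights are nonnegative, and summation by parts in (21) shows that they add up to 1. The resulting convex combination is $\frac z{C(t)}(g,u,v)$, which is at most $(g,u,v)$ in every coordinate. Concavity and monotonicity give $J(g,u,v)\ge\lambda z$. $\square$

We can now prove the main result.

**Theorem 2.** *If the costs are $(\rho_1,\rho_2)$-collinear, then*

$$z_{LP}\ \le\ z_{IP}\ \le\ \frac{1+\sqrt{\rho_1\rho_2}}2\,z_{LP}.$$

*Proof.* Only the second inequality needs a proof. Take $b_k=1$ for all $k$, so that $N=q$. Given a plan $t$, assign its $j$-th route in $R_1$ to truck $j$ and its $j$-th route in $R_2$ to truck $q+1-j$. These trucks are distinct by (7). By (18), the resulting solution of (2)–(4) costs $C(t)$. Hence $C(t)\ge z_{IP}$ for every plan.

Let $L(z)$ be the optimal value of (5)–(8) with costs $f_r(z)$. Apply (20) to an optimal solution of the relaxation. By Theorem 1, $\bar t$ is a convex combination of plans, so $z_{LP}\ge L(z)-z\sum_k\mu_k$. Together with Lemma 3, this shows that

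$$L(z)\ge\lambda z\quad\Longrightarrow\quad z\le\gamma z_{LP}. \tag{22}$$

By Lemma 4, the hypothesis of (22) holds for $z=z_{IP}$. $\square$

For $\rho_1=\rho_2=1$ we recover the equality $z_{IP}=z_{LP}$ of [4, Proposition 1]. The proof also shows how to use the circulation model of [4] for a heterogeneous fleet.

**Theorem 3.** *Given rational data as in Definition 1, a solution of (2)–(4) with cost at most $\gamma z_{LP}$ can be found in polynomial time. If the costs $f_r^k$ are integers bounded by $f_{\max}$, it suffices to solve one linear program with $q+1$ variables and $O(\log(qf_{\max}+2))$ circulation problems.*

*Proof.* Scale the costs to integers. Take $b_k=1$ for all $k$, and compute $\lambda$ and $\mu$ from the linear program in Lemma 3. We maintain integers $z^-<z^+$ and a plan $t$ such that

$$L(z^-)\ge\lambda z^-,\qquad C(t)<z^+.$$

Initially $z^-=0$, $z^+=qf_{\max}+1$, and $t$ is any plan.

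While $z^+-z^->1$, let $z=\lfloor(z^-+z^+)/2\rfloor$ and compute $L(z)$ by Theorem 1. If $L(z)\ge\lambda z$, set $z^-=z$. Otherwise the optimal plan has $C$-value less than $z$ by Lemma 4. In that case store it as $t$ and set $z^+=z$.

At termination $C(t)<z^-+1$. Since $C(t)$ is an integer, (22) gives $C(t)\le z^-\le\gamma z_{LP}$. Assign the trucks as in the proof of Theorem 2. $\square$

**Proposition 1.** *For all $\rho_1,\rho_2\ge1$, the factor in Theorem 2 cannot be decreased, even with two truck types. The factor $(1+\sqrt\rho)/2$ is also best possible for costs $f_r^k=\alpha_kw_r$ with $w_r\ge0$ and $\alpha_k\in\{1,\rho\}$.*

*Proof.* Take $n\ge2$ importers and $n$ exporters with unit demands, and $n$ trucks. Let $M_1$ consist of the routes through $(i_j,l_j)$ and $M_2$ of the routes through $(i_j,l_{j+1})$, with indices modulo $n$. These pairs form one cycle, so the only plans that use no other route are $M_1$ and $M_2$. Let every other route cost 1 for all trucks.

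Give $m$ trucks the costs $f'$ and $n-m$ trucks the costs $f''$, where $0<m<n$ and

$$(f_r',f_r'')=\frac{(1,\rho_1)}{m+\rho_1(n-m)}\quad(r\in M_1),\qquad (f_r',f_r'')=\frac{(\rho_2,1)}{\rho_2m+n-m}\quad(r\in M_2).$$

Both plans cost 1, so $z_{IP}=1$. In the relaxation, give each truck of the first type a share $1/n$ of every route in $M_1$. Do the same for the second type and $M_2$. Then

$$z_{LP}\le\frac m{m+\rho_1(n-m)}+\frac{n-m}{\rho_2m+n-m}.$$

As $m/(n-m)\to\sqrt{\rho_1/\rho_2}$, both terms tend to $1/(1+\sqrt\rho)$.

For the second assertion, give $m$ trucks rate 1 and the others rate $\rho$. Let each route of $M_1$ have length $1/(m+\rho(n-m))$. Let one route of $M_2$ have length 1 and the rest of $M_2$ length 0. All other routes have length 1. Again $z_{IP}=1$.

Use $M_1$ with weight $s=(m-1)/(n-1)$ and $M_2$ with weight $1-s$. The routes of positive length have total weight $sn+1-s=m$, so they fit on the trucks of rate 1. The remaining routes fit on the other trucks. This solution costs

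$$\frac{sn}{m+\rho(n-m)}+1-s,$$

which tends to $2/(1+\sqrt\rho)$ as $n\to\infty$ and $m/n\to\sqrt\rho/(1+\sqrt\rho)$. $\square$

## 4. Bounds for one-container trucks with more general costs

Suppose first that using truck $k$ also incurs a fixed charge $\beta_k$. The charges need not be related to the rates, and they do not enter $\rho$. For $N=1,\dots,q$, let $z_{LP}(N)$ be the value of the relaxation with the additional equation $\sum_{k,r}x_r^k=N$. It is $+\infty$ if that relaxation is infeasible.

**Theorem 4.** *Let route $r$ cost $f_r^k+\beta_k$ for truck $k$, where $f$ is $(\rho_1,\rho_2)$-collinear and $\beta_k\ge0$. Then*

$$\min_Nz_{LP}(N)\ \le\ z_{IP}\ \le\ \gamma\min_Nz_{LP}(N).$$

*Proof.* The first inequality is immediate. For the second, let $x$ attain a finite value $z_{LP}(N)$, and apply the construction of Section 3 with $b_k=\sum_rx_r^k$. By Theorem 1, $\bar t$ is a convex combination of plans with exactly $N$ routes. Let $t$ minimize $C$ among all plans with exactly $N$ routes. Lemmas 3 and 4 and inequality (20), with $z=C(t)$, give

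$$C(t)\le\gamma\sum_{k,r}f_r^kx_r^k.$$

We select the trucks by systematic sampling [15]. Draw $U$ uniformly from $(0,1)$. For $j=1,\dots,N$, let $k_j$ be the truck $k$ with $B_{k-1}<U+j-1\le B_k$. Since $b_k\le1$, these trucks are distinct, and truck $k$ is selected with probability $b_k$. Furthermore

$$\mathbb E\,[a_{k_j}]=\Phi(j)-\Phi(j-1),\qquad \mathbb E\,[a'_{k_{N+1-j}}]=\Phi'(j)-\Phi'(j-1).$$

Assign the $j$-th route of $t$ in $R_1$ to truck $k_j$, and its $j$-th route in $R_2$ to truck $k_{N+1-j}$. The expected cost is $C(t)+\sum_k\beta_kb_k\le\gamma z_{LP}(N)$. Some outcome costs no more than this. $\square$

The additional equation is needed. Take one importer and one exporter with unit demands, and two trucks with $(\alpha_1,\beta_1)=(1,3)$ and $(\alpha_2,\beta_2)=(4,0)$. Let $f_r^k=\alpha_k$ on the route through both customers, and $f_r^k=1/2$ on the other two routes. Every integer solution costs 4. Giving half of the joint route to truck 1 and half of each other route to truck 2 costs $5/2$. The ratio $8/5$ exceeds $\gamma=3/2$.

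Finally, we drop collinearity and return to the model without fixed charges. Trucks are of the same *type* if they have the same cost vector. The upper bound below starts from the usual decomposition of a vertex under side constraints (see, e.g., [7]).

**Proposition 2.** *Let $\kappa\ge1$, and consider costs with $0\le f_r^k\le\kappa f_r^{k'}$ for all $k,k',r$. If there are $T\ge2$ truck types, then*

$$z_{IP}\le\frac{1+(T-1)\kappa}T\,z_{LP}.$$

*Some instance with such costs and at most $T+1$ types has $z_{IP}/z_{LP}\ge(1+(T-1)\kappa)/T$.*

*Proof.* Regard the slack in (7) as an idle route of cost zero, and make one copy of every variable for each type. Total unimodularity is preserved, so the resulting polytope $P$ is integral. The relaxation of (1)–(4) amounts to optimizing over $P$ while each type $h$ receives exactly its number $q_h$ of trucks. This takes $T-1$ additional equations.

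An optimal vertex therefore lies in a face of $P$ of dimension at most $T-1$. It is a convex combination of $T$ integer points of $P$, with weights $s_j\ge0$ and costs $C_j$.

If $s_j>0$, point $j$ assigns at most $q_h/s_j$ routes to type $h$. Keep the $q_h$ most expensive of these routes on that type, or all of them if there are fewer. The routes kept account for at least a fraction $s_j$ of $C_j$. Moving the other routes to the free trucks gives

$$z_{IP}\le\big(s_j+(1-s_j)\kappa\big)C_j.$$

The function $s\mapsto s/(s+(1-s)\kappa)$ is convex on $[0,1]$. Hence

$$z_{LP}=\sum_js_jC_j\ \ge\ z_{IP}\sum_j\frac{s_j}{s_j+(1-s_j)\kappa}\ \ge\ \frac{T\,z_{IP}}{1+(T-1)\kappa}.$$

For the lower bound, join an importer and an exporter by $T$ internally disjoint paths. Each path has $2T-1$ edges and alternates between importers and exporters. All demands are 1, and each edge represents the route through its two ends. There are $T$ special trucks, one for each path, and $(T-1)^2$ ordinary trucks. The costs are as follows:

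- the $T$ odd-numbered edges of a path cost 1 for its special truck and $\kappa$ for every other truck;
- the even-numbered edges cost 0;
- every other route costs $T\kappa$.

A plan that uses only these edges contains all odd-numbered edges of one path. Thus $z_{IP}\ge1+(T-1)\kappa$. In the relaxation, put weight $1/T$ on every odd-numbered edge and assign it to the special truck of its path. Put weight $(T-1)/T$ on every even-numbered edge. These last weights total $(T-1)^2$ and fit on the ordinary trucks. Hence $z_{LP}\le T$. $\square$

For collinear costs with pairwise ratios at most $\kappa$, we may take the two extreme trucks as $f'$ and $f''$. Theorem 2 then gives a gap of at most $(1+\kappa)/2$ for any number of types. For $\kappa>1$, Proposition 2 shows that this can fail with four types that are not collinear. As the number of types grows, the worst-case gap tends to $\kappa$.

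## 5. Conclusion

We determined the worst-case integrality gap of the one-container drayage problem with nonnegative $(\rho_1,\rho_2)$-collinear costs. It equals $(1+\sqrt{\rho_1\rho_2})/2$, and the exactness of the relaxation for equal costs is the case $\rho_1=\rho_2=1$. A solution meeting the bound is obtained from logarithmically many equal-cost circulation problems. The bound also holds with arbitrary nonnegative fixed charges, after enumerating the number of trucks used.

Two questions remain open. The instances of Proposition 1 do not come from distances satisfying the triangle inequality, so a smaller factor may hold for such distances. For $T\ge3$ types with arbitrary costs of pairwise ratio at most $\kappa$, Proposition 2 only places the worst-case gap between $(1+(T-2)\kappa)/(T-1)$ and $(1+(T-1)\kappa)/T$.
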